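# Most of the Lunch, for Every Distribution: Minimax Non-Asymptotic Analysis of Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-Powered Inference (PPI) uses cheap pseudo-labels to sharpen an estimate built from $n$ true labels. Mani, Xu, Lipton and Oberst computed the finite-sample variance of cross-fit PPI++. For Gaussian data, their formula shows that pseudo-labels help once the correlation $\rho$ exceeds a threshold of order $n^{-1/2}$. In general it involves fourth moments, and no correlation is high enough to guarantee a benefit. We determine what can be guaranteed from the correlation alone. Like them, we take the unlabeled sample to be infinite. We show that a single estimator satisfies

$$
\mathrm{MSE}\le \frac{\sigma_y^2}{n-1}\left(1-\rho^2+\frac{\rho^2}{e}\Big(1+\frac{6+\log n}{n}\Big)\right)
$$

for every $n\ge2$ and every distribution with finite variances. It therefore obtains essentially a $1-1/e$ share of the oracle variance reduction, at the price of one label. No estimator can guarantee a larger share. For each fixed distribution, the same estimator recovers the whole reduction as $n\to\infty$. We also give a closed-form estimator that beats the sample mean whenever $|\rho|>1/\sqrt{n-2}$, so the Gaussian threshold is attainable without Gaussianity.

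## 1 Introduction

A practitioner who wants the prevalence of a disease, or the error rate of a deployed model, can often afford only a few dozen true labels. Pseudo-labels from a predictive model are nearly unlimited. PPI (Angelopoulos et al., 2023a) combines the two sources, and PPI++ (Angelopoulos et al., 2023b) learns how much weight the pseudo-labels deserve. With the oracle weight, the variance of the sample mean falls by the factor $1-\rho^2$.

Learning the weight has a cost, which Mani et al. (2025) computed exactly. For Gaussian data, PPI++ improves on the sample mean precisely when $|\rho|>(n-2)^{-1/2}$, or $|\rho|>(n/2-2)^{-1/2}$ with cross-fitting. They suggest the latter as a rule of thumb. Their main theorem covers all distributions with finite fourth moments, but the cost depends on those moments and can be arbitrarily large. For example, take a binary label with prevalence 2%, fifty true labels and *perfect* pseudo-labels. Their formula gives cross-fit PPI++ about 3.8 times the variance of the sample mean.

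Is this a defect of PPI++, or a limit on every method? We answer by **determining the smallest worst-case error that any estimator can have at a given correlation**. Relative to the sample mean, it is

$$
1-(1-1/e)\rho^2+O(\log n/n),
$$

and one estimator attains this at all correlations simultaneously. Our contributions are as follows.

- In Section 4.1, we give a closed-form estimator for which $|\rho|>(n-2)^{-1/2}$ guarantees improvement under every distribution with finite variances.
- In Section 4.2, we present our main result, an estimator that guarantees essentially a $1-1/e$ share of the oracle gain. Its distribution-free threshold is below the Gaussian threshold of cross-fit PPI++, and it loses nothing to PPI++ asymptotically.
- In Section 4.3, we give lower bounds for arbitrary estimators. The share $1-1/e$ is optimal. A guarantee that is linear in $\rho^2$ and attains this share must cost $2/e$ of a label asymptotically, and that cost suffices. Unbiased estimators can guarantee no positive share.

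## 2 Related Work

The closest work is Mani et al. (2025), whose setting we adopt and whose main theorem we recall in (1). Their Gaussian threshold without sample splitting corresponds to a loss factor from the control variate literature (Lavenberg and Welch, 1981), and it is quoted as a finite-sample limit in the review of Song et al. (2026). Eyre and Madras (2024) regularize the PPI++ weight when labels are few. Lee and Kim (2026) and Chen et al. (2026) study asymptotic efficiency.

Semi-supervised estimation and Monte Carlo integration have related theory. Zhang, Brown and Cai (2019) bound the risk of least-squares mean estimators under higher-moment conditions, and Kim et al. (2024) study the optimality of semi-supervised U-statistics. Portier and Segers (2019) and Leluc, Portier and Segers (2021) analyze control variates under leverage and tail conditions. We know of no earlier result giving the best finite-sample guarantee in terms of the correlation alone.

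We borrow several ideas. Leave-one-out adjustment is used by Wu and Gagnon-Bartsch (2018). Damping high-leverage points to remove distributional assumptions appears in regression in Forster and Warmuth (2002). Choosing linear weights by a minimax convex program follows Donoho (1994). Our main proof uses Gaussian priors as in Bayesian quadrature (O'Hagan, 1991), control variates learned from past observations (Kim and Henderson, 2007), and a telescoping logarithm familiar from online regression (Azoury and Warmuth, 2001). The new step is a rule that discounts an observation according to how much it reveals about the regression slope. This rule produces the sharp constants.

## 3 Setup and Preliminaries

**Notation.** The label $Y$ has mean $\theta$ and variance $\sigma_y^2$. The pseudo-label $F$ has law $P_F$, mean $\mu_f$ and variance $\sigma_f^2\in(0,\infty)$. Their correlation is $\rho$, taken to be zero if $\sigma_y=0$. We write

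$$
Z=\frac{F-\mu_f}{\sigma_f},\qquad \beta=\mathrm{Cov}(Z,Y)=\rho\sigma_y,\qquad \tau^2=\sigma_y^2-\beta^2 .
$$

Logarithms are natural.

**Problem Setting.** We observe $n$ independent pairs $(f_i,y_i)$ and estimate $\theta$, with error $\mathrm{MSE}(\hat\theta)=\mathbb E(\hat\theta-\theta)^2$. As in the main theorem of Mani et al., the unlabeled sample is infinite, so $P_F$ is known. Let $\mathcal P(P_F)$ be the set of all joint laws with this marginal and with $\mathbb EY^2<\infty$. The classical estimator $\bar y$ has error $(\tau^2+\beta^2)/n$. The oracle $\bar y-\beta\bar z$ has error $\tau^2/n$.

**Cross-fit PPI++.** This estimator replaces $\beta$ in each half of the sample by the sample covariance of $Z$ and $Y$ in the other half. Put $\tilde Y=Y-\theta$. For even $n\ge4$ and finite fourth moments, the main theorem and covariance lemma of Mani et al. give

$$
n\,\mathrm{MSE}(\hat\theta_{\mathrm{CF}})=\tau^2+\frac2n\Big[\mathrm{Var}(Z\tilde Y)+(\mathbb EZ^2\tilde Y)^2\Big]+\frac{4(\sigma_y^2+\beta^2)}{n(n-2)}. \tag{1}
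$$

We seek bounds without the bracketed moments.

**Definition 3.1 (Guarantee).** An estimator has an *$(A,B)$-guarantee* for $P_F$ if $n\,\mathrm{MSE}\le A\tau^2+B\beta^2$ under every law in $\mathcal P(P_F)$.

The classical estimator has a $(1,1)$-guarantee. We read $1-B$ as the guaranteed share of the oracle gain, and $n(A-1)$ as its approximate price in labels.

**Remark 3.2 (PPI++ has no uniform guarantee).** Let $F=\pm p^{-1/2}$ with probability $p/2$ each, and $F=0$ otherwise. Let $Y$ be $F$ times an independent sign with mean $\rho$. Then $\sigma_y=1$, the correlation is $\rho$, and $\mathrm{Var}(Z\tilde Y)=1/p-\rho^2$. So (1) diverges as $p\to0$, for every $n$ and $\rho$.

**Definition 3.3 (Weighting Estimator).** A *weighting estimator* has the form $\sum_i w_i(f_1,\dots,f_n)\,y_i$, where the weights are measurable, $\sum_iw_i=1$, and $\|w\|^2:=\mathbb E\sum_iw_i^2<\infty$.

Our upper bounds use weighting estimators. Our lower bounds allow all estimators, including randomized ones.

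## 4 Theoretical Analysis

The failure in Remark 3.2 comes from rare observations that dominate the estimate of $\beta$. We will give such observations less weight in the estimate of the mean as well. This introduces bias, and the task is to make the variance saved pay for it. Complete proofs are in Appendix A.

### 4.1 Warm Up: A Closed-Form Estimator

**Definition 4.1 (Damped PPI++).** For $n\ge3$ and $i<n$, let

$$
v_i=\Big(1+\frac{z_i^2}{15(n-2)}\Big)^{-1},\qquad 
\hat\lambda_{-i}=\frac1{4(n-2)}\sum_{j<n,\ j\ne i}z_jv_j(y_j-y_n).
$$

The estimator is

$$
\hat\theta_{\mathrm D}=y_n+\frac1n\sum_{i<n}\Big[v_i(y_i-y_n)-\hat\lambda_{-i}z_i\Big].
$$

It takes $O(n)$ time and, like PPI++, uses only the mean and variance of $F$.

**Proposition 4.2 (Error of Damped PPI++).** For every $n\ge3$ and every distribution with finite variances,

$$
\mathrm{MSE}(\hat\theta_{\mathrm D})\le\frac{\sigma_y^2}{n}\left[1-\frac{3(n-1)}{10n}\Big(\rho^2-\frac1{n-2}\Big)\right].
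$$

In particular, $\hat\theta_{\mathrm D}$ beats the classical estimator whenever $|\rho|>1/\sqrt{n-2}$.

This guarantees about 30% of the oracle gain. We now find the largest possible share.

### 4.2 Finite-Sample Error of Minimax PPI

**Definition 4.3 (Minimax PPI).** For $n\ge2$, let $B_n^*(P_F)$ be the least $B\ge0$ for which some weighting estimator satisfies

$$
\mathrm{MSE}\le\frac{\tau^2+B\beta^2}{n-1}\qquad\text{throughout }\mathcal P(P_F).
$$

Minimax PPI, written $\hat\theta_{\mathrm M}$, uses the weights of least norm that attain this value.

Lemma A.2 shows that these weights exist and are unique. They solve a convex program that depends only on $n$ and $P_F$.

**Theorem 4.4 (Error of Minimax PPI).** For every $n\ge2$ and every distribution with finite variances,

$$
\mathrm{MSE}(\hat\theta_{\mathrm M})\le\frac{\sigma_y^2}{n-1}\Big(1-\rho^2+B_n^*(P_F)\,\rho^2\Big),
$$

where

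1. $B_n^*(P_F)\le \bar B_n:=\dfrac1e\Big(1+\dfrac{6+\log n}{n}\Big)$ for every $P_F$;
2. $B_n^*(P_F)\to0$ as $n\to\infty$ for each fixed $P_F$.

Part 1 replaces the fourth moments in (1) with a universal constant. Part 2 shows that the same estimator matches the asymptotic error $\sigma_y^2(1-\rho^2)/n$ of PPI++, uniformly over the law of $Y$ given $F$.

**Corollary 4.5 (Condition for Improvement, General Case).** For $n\ge7$ and every distribution with finite variances, $\hat\theta_{\mathrm M}$ beats the classical estimator whenever

$$
|\rho|>\Big[(1-1/e)\,n-(6+\log n)/e\Big]^{-1/2}.
$$

This is strictly below the Gaussian threshold $(n/2-2)^{-1/2}$ of cross-fit PPI++.

Here is the idea behind Part 1. By convex duality, it suffices to treat labels drawn from a known Gaussian prior. We process them in order, tracking the fraction $x$ of the prior variance of the slope that remains unexplained. An observation whose prediction residual has squared correlation $\ell$ with the remaining slope error is discounted by about $\ell\,(1-1/(ex))_+$. Observations with large $\ell$ also drive $x$ down, so the expected total discount is at most

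$$
\int_{1/e}^1\Big(1-\frac1{ex}\Big)\frac{dx}{x}=\frac1e .
$$

This bound controls the bias, whatever the tails of the data.

### 4.3 No Free Lunch for Any Estimator

Binary pseudo-labels already show that the constants cannot be improved.

**Theorem 4.6 (The Share $1-1/e$ Is Optimal).** Let $n\ge2$ and $F\sim\mathrm{Bernoulli}(1/n)$. Fix $\sigma_y^2>0$ and $\rho^2\in[0,1]$. Over the laws in $\mathcal P(P_F)$ with these values, every estimator has

$$
\sup\mathrm{MSE}\ \ge\ \frac{\sigma_y^2}{n}\Big(1-\rho^2+(1-1/n)^{n-1}\rho^2\Big)\ \ge\ \frac{\sigma_y^2}{n}\Big(1-(1-1/e)\rho^2\Big).
$$

The estimator here may know $\sigma_y^2$ and $\rho^2$. Minimax PPI knows neither, and matches the bound up to $O(\sigma_y^2\log n/n^2)$.

We can also find the exact asymptotic price of the optimal share.

**Theorem 4.7 (The Price Is $2/e$ Labels).** There are sequences

$$
A_n=1+\frac{2}{en}+O(n^{-3/2}),\qquad B_n=\frac1e+O\Big(\frac{\log n}{\sqrt n}\Big)
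$$

such that every $P_F$ admits a weighting estimator with an $(A_n,B_n)$-guarantee.

Conversely, suppose that estimators have $(A_n,B_n)$-guarantees for $P_F=\mathrm{Bernoulli}(1/n)$, for any sequences with $\limsup B_n\le1/e$. Then $\liminf n(A_n-1)\ge2/e$.

Finally, bias is necessary.

**Proposition 4.8 (Unbiased Estimators).** Let $F\sim\mathrm{Bernoulli}(p)$. If an estimator is unbiased throughout $\mathcal P(P_F)$ and has an $(A,B)$-guarantee, then

$$
B\ge\frac{np(1-p)^{n-1}}{1-(1-p)^n}.
$$

The right side tends to $1$ as $p\to0$.

Thus no unbiased version of cross-fitting, with any number of folds, guarantees a positive share over all distributions.

## 5 Numerical Illustration

We report no experiments. The table evaluates the formulas above, rounded to three decimals. Its middle three columns give the correlation above which each estimator is guaranteed to beat the sample mean.

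| $n$ | Cross-fit PPI++ (Gaussian data) | Minimax PPI (all distributions) | Damped PPI++ (all distributions) | $1-\bar B_n$ |
|---|---|---|---|---|
| 20 | 0.354 | 0.327 | 0.236 | 0.467 |
| 50 | 0.209 | 0.189 | 0.144 | 0.559 |
| 200 | 0.101 | 0.090 | 0.071 | 0.611 |

For $Y=F\sim\mathrm{Bernoulli}(p)$, formula (1) gives cross-fit PPI++ the relative error

$$
\frac4n\Big(\frac1{p(1-p)}-4\Big)+\frac8{n(n-2)}.
$$

At $p=0.02$ and $n=50$ this is about $3.8$. The relative errors of Damped PPI++ and Minimax PPI are at most $0.72$ and $0.45$.

## 6 Discussion

**A Cautionary Note.** Even at perfect correlation, no method can promise less than $1/e$ of the classical error. A subgroup of probability $1/n$ is missing from the labeled sample about $1/e$ of the time, and unlabeled data cannot reveal its labels.

**An Optimistic Note.** To leading order, this is the worst that can happen. Heavy tails, unequal noise levels and nonlinear dependence add only lower-order terms. A belief about the correlation is enough to justify using pseudo-labels, provided the estimator is chosen accordingly.

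**A Practical Note.** Damped PPI++ is ready to compute. Minimax PPI uses all of $P_F$ and is defined by a convex program, for which we give no efficient general algorithm. We do not claim that either estimator beats PPI++ on every distribution. Finite unlabeled samples, confidence intervals, and the necessity of the logarithm in Theorem 4.4 are not addressed here.

## Impact Statement

Pseudo-labels are attractive for measuring rare outcomes, such as safety failures and uncommon diagnoses. Gaussian rules of thumb can be badly misleading in these settings. Our results provide guarantees that remain valid there, and show how much improvement can be promised.

## A Proofs

We begin with two standard tools. We then treat the closed-form estimator, prove the key lemma for Gaussian priors, and deduce the main theorem. The lower bounds come last.

### A.1 Useful Lemmas

Call a kernel *degenerate* if integrating out any one of its arguments gives zero.

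**Lemma A.1 (Hoeffding, 1948).** Consider sums of square-integrable degenerate kernels over ordered tuples of distinct indices from $m$ i.i.d. observations. Sums of different orders are orthogonal. For order two,

$$
\mathbb E\Big(\sum_{i\ne j}K_{ij}\Big)^2=m(m-1)\big(\mathbb EK_{12}^2+\mathbb EK_{12}K_{21}\big)\le2m(m-1)\,\mathbb EK_{12}^2 .
$$

For order three, the second moment is at most $6m(m-1)(m-2)\,\mathbb EK_{123}^2$.

*Proof.* The product of two terms has mean zero unless they use the same set of indices. Count the remaining pairs and apply Cauchy–Schwarz. ∎

For a law $P$, let $m_P(f)=\mathbb E[Y\mid F=f]-\theta$ and $s_P^2(f)=\mathrm{Var}(Y\mid F=f)$. Weights summing to one have error

$$
\mathrm{MSE}_P(w)=\mathbb E\Big(\sum_iw_im_P(F_i)\Big)^2+\mathbb E\sum_iw_i^2s_P^2(F_i). \tag{2}
$$

**Lemma A.2 (Reduction to Mixtures).** Fix $A,B\ge0$ and put $g_P(w)=n\,\mathrm{MSE}_P(w)-A\tau_P^2-B\beta_P^2$. Suppose that, for all $P_1,\dots,P_J\in\mathcal P(P_F)$ and every strictly positive probability vector $\pi$, there are measurable weights summing to one with $\sum_j\pi_jg_{P_j}(w)\le0$. Then some weighting estimator has an $(A,B)$-guarantee.

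In addition, the weights in Definition 4.3 always exist and are unique up to null sets.

*Proof.* The weights of Definition 3.3 form a closed affine subset of $L^2(P_F^n;\mathbb R^n)$. Each set $\{g_P\le\epsilon\}$ is convex by (2) and closed by Fatou's lemma, hence weakly closed. Let $P_1$ make $Y$ standard normal and independent of $F$. Then $\mathrm{MSE}_{P_1}(w)=\|w\|^2$, so $\{g_{P_1}\le1\}$ is weakly compact. It therefore suffices to show that, for each $\epsilon>0$ and each finite list $P_1,\dots,P_J$ beginning with this law, some $w$ has $g_{P_j}(w)\le\epsilon$ for all $j$.

Suppose not. Let $D$ be the convex set of weights on which all the $g_{P_j}$ are finite. It contains the uniform weights. The convex set

$$
\{u\in\mathbb R^J:\text{ some }w\in D\text{ has }g_{P_j}(w)\le u_j\text{ for all }j\}
$$

misses $(-\infty,\epsilon)^J$. Separation gives a probability vector $\pi$ with $\sum_j\pi_jg_{P_j}\ge\epsilon$ on $D$. Each $g_{P_j}$ is bounded below. Mixing $\pi$ with a small amount of the uniform vector therefore makes it strictly positive while keeping the sum positive on $D$. The weights supplied by the hypothesis for this vector lie in $D$, a contradiction.

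In Definition 4.3, the classical estimator makes $B=1$ feasible. As $B$ decreases to its infimum, the feasible sets are nested, nonempty, convex and weakly compact. Their intersection is nonempty, closed and convex, so it has a unique element of least norm. ∎

### A.2 Proposition 4.2: Error of Damped PPI++

Let $\lambda=1/4$, $\omega=1/15$ and $\gamma=2\lambda-\lambda^2=7/16$. Note that $\omega^2+2\lambda^2\le2\omega$. Define the following functions of $F$:

$$
q=\frac{Z^2}{n-2},\qquad v=\frac1{1+\omega q},\qquad d=1-v=\omega qv .
$$

The estimator is translation equivariant, so assume $\theta=0$. Put

$$
S(y)=\sum_{i<n}v_iy_i-\frac{\lambda}{n-2}\sum_{\substack{i,j<n\\ i\ne j}}z_iz_jv_jy_j .
$$

Then $n\hat\theta_{\mathrm D}=S(y)+y_n(n-S(\mathbf 1))$. Since $y_n$ is centered and independent of the first $n-1$ pairs,

$$
n^2\,\mathrm{MSE}=\mathbb ES(y)^2+\sigma_y^2\,\mathbb E(n-S(\mathbf 1))^2. \tag{3}
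$$

**The first term.** With $t=\mathbb E[ZvY]$,

$$
S(y)=\sum_{i<n}(v_iy_i-\lambda tz_i)-\frac\lambda{n-2}\sum_{i\ne j}z_i(z_jv_jy_j-t).
$$

The last kernel is degenerate, and $\mathbb E[vY]=-\mathbb E[dY]$. Lemma A.1 gives

$$
\frac{\mathbb ES(y)^2}{n-1}\le(n-2)(\mathbb E[dY])^2+\mathbb E[v^2Y^2]-\gamma t^2+2\lambda^2\,\mathbb E[qv^2Y^2].
$$

By Cauchy–Schwarz and $\mathbb EZ^2=1$, we have $(n-2)(\mathbb E[dY])^2\le\omega^2\,\mathbb E[qv^2Y^2]$. Also $v^2(1+2\omega q)=1-d^2$. The right side is therefore at most

$$
\sigma_y^2-\mathbb E[d^2Y^2]-\gamma t^2 .
$$

Next, $\mathbb E[d^2Y^2]\ge(\mathbb E[ZdY])^2=(\beta-t)^2$, and $(\beta-t)^2+\gamma t^2\ge\gamma\beta^2/(1+\gamma)$. Hence

$$
\mathbb ES(y)^2\le(n-1)\big(\sigma_y^2-\tfrac7{23}\beta^2\big). \tag{4}
$$

**The second term.** Let $t'=\mathbb E[Zv]=-\mathbb E[Zd]$ and $\Delta=(n-1)\mathbb Ed$. Then

$$
n-S(\mathbf 1)=1+\sum_{i<n}(d_i+\lambda t'z_i)+\frac\lambda{n-2}\sum_{i\ne j}z_i(z_jv_j-t').
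$$

This has mean $1+\Delta$. By Lemma A.1, its variance is at most

$$
(n-1)\big(\mathbb Ed^2-\gamma t'^2+2\lambda^2\,\mathbb E[qv^2]\big)\le(n-1)\,\mathbb E[d^2+2dv]\le2\Delta .
$$

Since $\Delta\le\omega(n-1)/(n-2)\le2/15$,

$$
\mathbb E(n-S(\mathbf 1))^2\le1+\Delta(4+\Delta)\le1+\frac{62}{225}\cdot\frac{n-1}{n-2}. \tag{5}
$$

Substitute (4) and (5) into (3), and use $62/225\le3/10\le7/23$. ∎

### A.3 The Key Lemma: Gaussian Priors

Write $c=1/e$. For $\kappa>0$ and $k\ge1$, define

$$
\eta_k=\begin{cases}\dfrac{(1-c)^2}{\kappa k-c}&\text{if }\kappa k-c>(1-c)^2,\\[2mm]1&\text{otherwise,}\end{cases}
\qquad\qquad S_\kappa=\sum_{k=1}^{n-1}\eta_k .
$$

**Lemma A.3.** Let $m:\mathbb R\to\mathbb R^J$ and $s:\mathbb R\to[0,\infty)$ be square integrable under $P_F$, with $\mathbb Em(F)=0$. Let $G\sim N(0,I_J)$, $\xi_i\sim N(0,1)$ and $F_i\sim P_F$ be independent. Set

$$
V_i=m(F_i)^\top G+s(F_i)\xi_i,\qquad T=\mathbb EV_1^2,\qquad a=|\mathbb E[Zm(F)]|^2,\qquad b=T-a .
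$$

For every $\kappa>0$, there are measurable weights $w_i(F_1,\dots,F_n)$ summing to one such that

$$
\mathbb E\Big(\sum_iw_iV_i\Big)^2\le\frac{(n+\kappa c)\,b+\big[(n+\kappa)c+(1-c)(2+S_\kappa)\big]a}{(n-c)^2}. \tag{6}
$$

*Proof.* If $a=0$, uniform weights suffice, so assume $a>0$. In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the whole probability space. An integral without limits is over $f\sim P_F$. A *contrast* is a linear combination of the $V_i$ whose coefficients are measurable functions of the $F_i$ and sum to zero.

**Step 1: Prediction residuals.** For $k\ge1$, let

$$
\mathcal F_k=\sigma(F_1,\dots,F_k,\ V_2-V_1,\dots,V_k-V_1).
$$

Given $F_1,\dots,F_k$, the vector $(G,V_1,\dots,V_k)$ is centered Gaussian. Hence $\mathbb E[V_1\mid\mathcal F_k]$ and the coordinates of $\mathbb E[G\mid\mathcal F_k]$ are contrasts. Let $H=\mathbb E[Zm(F)]^\top G$ be the random slope, so that $\|H\|^2=a$. Define

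$$
\varepsilon_k=\mathbb E[V_1\mid\mathcal F_k]-V_1,\qquad \delta_k=H-\mathbb E[H\mid\mathcal F_k],\qquad x_k=\|\delta_k\|^2/a .
$$

The sequence $x_k$ is nonincreasing and lies in $[0,1]$. Replacing $V_1$ by the average of $V_1,\dots,V_k$ does not change $\varepsilon_k$, so

$$
\|\varepsilon_k\|^2\le T/k. \tag{7}
$$

For $1\le k<n$ and a fixed value $f$, define the following random variables, suppressing the index $k$:

$$
V(f)=m(f)^\top G+s(f)\xi_{k+1},\qquad \hat V(f)=m(f)^\top\mathbb E[G\mid\mathcal F_k],\qquad R(f)=V(f)-\hat V(f)+\varepsilon_k .
$$

These are jointly independent of $F_{k+1}$. The residual $R(F_{k+1})$ is an $\mathcal F_{k+1}$-measurable contrast. Orthogonality of conditional expectation gives

$$
\|V(f)\|^2=\|R(f)-\varepsilon_k\|^2+\|\hat V(f)\|^2,\qquad\text{and}\qquad\int\|V\|^2=T. \tag{8}
$$

Let $z(f)=(f-\mu_f)/\sigma_f$. Then $\int z\hat V=\mathbb E[H\mid\mathcal F_k]$. Also $\int z\langle R,\delta_k\rangle=\|\delta_k\|^2$, because $\int z=0$ and $\xi_{k+1}$ is independent of $\delta_k$. Since $\int z^2=1$, Cauchy–Schwarz yields

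$$
\int\|\hat V\|^2\ge a(1-x_k),\qquad \int\langle R,\delta_k\rangle^2\ge\|\delta_k\|^4. \tag{9}
$$

**Step 2: The discounts.** Let

$$
\ell_k(f)=\frac{\langle R(f),\delta_k\rangle^2}{\|R(f)\|^2\,\|\delta_k\|^2}\in[0,1],\qquad h_k(f)=\frac{\langle R(f),\delta_k\rangle}{\|R(f)\|^2},
$$

with $0/0=0$. The predictor $\mathbb E[H\mid\mathcal F_k]+h_k(F_{k+1})R(F_{k+1})$ of $H$ is $\mathcal F_{k+1}$-measurable. Its mean squared error is $\|\delta_k\|^2(1-\int\ell_k)$. Thus

$$
x_{k+1}\le x_k\Big(1-\int\ell_k\Big),
$$

and so $\int\ell_k\le\log(x_k/x_{k+1})$ whenever $x_{k+1}>0$.

Call $k$ *active* if $\eta_k<1$ and $x_{k+1}>c$. Put $p_k=1-c/x_{k+1}$ for active $k$, and $p_k=0$ otherwise. The discount is $d_k(f)=p_k\ell_k(f)$, so $0\le d_k\le p_k\le1-c$. Since $1-c/x$ is increasing in $x$,

$$
\sum_{k=1}^{n-1}\int d_k\le\sum_{k\text{ active}}\int_{x_{k+1}}^{x_k}\Big(1-\frac cx\Big)\frac{dx}x\le\int_c^1\Big(1-\frac cx\Big)\frac{dx}x=c. \tag{10}
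$$

The second inequality in (9) also gives

$$
\int d_k\|R\|^2\ge p_k\,a\,x_k. \tag{11}
$$

**Step 3: The weights.** Let $Q_0=V_1$, and for $1\le k<n$ let

$$
Q_k=\big(1-d_k(F_{k+1})\big)R(F_{k+1})+\int(1-d_k)(\hat V-\varepsilon_k).
$$

Each $Q_k$ is a linear combination of the $V_i$, with coefficients depending only on the $F_i$. For $k\ge1$ these coefficients sum to $1-\int d_k$, because $R(F_{k+1})$ and $\hat V$ are contrasts while the coefficients of $-\varepsilon_k$ sum to one. Define the weights by

$$
\sum_iw_iV_i=\frac1W\sum_{k=0}^{n-1}Q_k,\qquad W=n-\sum_{k=1}^{n-1}\int d_k .
$$

They sum to one. The number $W$ is deterministic, and $W\ge n-c$ by (10). It remains to bound $\|\sum_kQ_k\|^2$ by the numerator of (6).

**Step 4: Variance and bias.** Let $\mathcal G_k=\sigma(G,F_1,\xi_1,\dots,F_k,\xi_k)$. Since $\int m=0$, we have $\mathbb E[Q_0\mid\mathcal G_0]=0$ and

$$
\mathbb E[Q_k\mid\mathcal G_k]=-\Big(\int d_km\Big)^{\!\top}G\qquad(k\ge1).
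$$

The martingale differences $M_k=Q_k-\mathbb E[Q_k\mid\mathcal G_k]$ are orthogonal to one another and to every square-integrable function of $G$. Therefore

$$
\Big\|\sum_{k\ge0}Q_k\Big\|^2=T+\sum_{k\ge1}\|M_k\|^2+\Big|\sum_{k\ge1}\int d_km\Big|^2 .
$$

The integral in $Q_k$ and the variable $\varepsilon_k$ are both $\mathcal G_k$-measurable. Conditional expectation minimizes squared error, so

$$
\|M_k\|^2\le\int\|(1-d_k)R-\varepsilon_k\|^2 .
$$

By Cauchy–Schwarz, (10) and $|m(f)|\le\|V(f)\|$,

$$
\Big|\sum_k\int d_km\Big|^2\le c\sum_k\int d_k\|V\|^2 .
$$

Consequently,

$$
\Big\|\sum_{k\ge0}Q_k\Big\|^2\le T+\sum_{k=1}^{n-1}C_k,\qquad C_k:=\int\Big(\|(1-d_k)R-\varepsilon_k\|^2+c\,d_k\|V\|^2\Big). \tag{12}
$$

**Step 5: The cost of one observation.** Expanding the square and using (8) gives

$$
C_k=T-\int(1-cd_k)\|\hat V\|^2-\int d_k\Big[(2-d_k-c)\|R\|^2-2(1-c)\langle R,\varepsilon_k\rangle-c\|\varepsilon_k\|^2\Big].
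$$

Suppose first that $k$ is active. Then $c+(1-c)^2/\eta_k=\kappa k$. Young's inequality and (7) give

$$
2(1-c)\langle R,\varepsilon_k\rangle+c\|\varepsilon_k\|^2\le\eta_k\|R\|^2+\kappa k\|\varepsilon_k\|^2\le\eta_k\|R\|^2+\kappa T .
$$

We have $d_k\le p_k$ and $2-p_k-c-\eta_k\ge0$. Hence (9) and (11) yield

$$
\begin{aligned}
C_k&\le T-(1-cp_k)\,a(1-x_k)-(2-p_k-c-\eta_k)\,p_k\,a\,x_k+\kappa T\int d_k\\
&=b+a\big[(1-p_k)^2x_k+cp_k+\eta_kp_kx_k\big]+\kappa T\int d_k .
\end{aligned}
$$

The choice of $p_k$ makes $(1-p_k)^2x_{k+1}+cp_k=c$. Writing $\bar x_k=\max(x_k,c)$, we obtain

$$
C_k\le b+a\big[c+(\bar x_k-\bar x_{k+1})+(1-c)\eta_k\big]+\kappa T\int d_k. \tag{13}
$$

If $k$ is inactive, then $d_k=0$ and (9) gives $C_k\le b+ax_k$. In this case $\eta_k=1$ or $\bar x_{k+1}=c$, and either condition implies (13).

Now sum (13) over $k$. The differences $\bar x_k-\bar x_{k+1}$ total at most $1-c$. By (10) and (12),

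$$
\Big\|\sum_{k\ge0}Q_k\Big\|^2\le nb+a\big[nc+(1-c)(2+S_\kappa)\big]+\kappa c\,T .
$$

Since $T=a+b$, this is the numerator of (6). ∎

**Corollary A.4.** For every $P_F$, $n\ge2$ and $\kappa>0$, some weighting estimator satisfies

$$
\mathrm{MSE}\le\frac{(n+\kappa c)\,\tau^2+\big[(n+\kappa)c+(1-c)(2+S_\kappa)\big]\beta^2}{(n-c)^2}\qquad\text{throughout }\mathcal P(P_F).
$$

*Proof.* Given $P_1,\dots,P_J$ and $\pi$, apply Lemma A.3 with

$$
m=\big(\sqrt{\pi_j}\,m_{P_j}\big)_{j\le J},\qquad s^2=\sum_j\pi_js_{P_j}^2 .
$$

By (2), the left side of (6) equals $\sum_j\pi_j\mathrm{MSE}_{P_j}(w)$. Moreover, $a=\sum_j\pi_j\beta_{P_j}^2$ and $b=\sum_j\pi_j\tau_{P_j}^2$. Lemma A.2 completes the proof. ∎

### A.4 Theorem 4.4, Part 1, and Corollary 4.5

Take $\kappa=e-2$, so that $\kappa c=1-2c$. Then

$$
(n-1)(n+\kappa c)=(n-c)^2-(1-c)^2\le(n-c)^2 .
$$

Since $n+\kappa c\ge n$, Corollary A.4 gives

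$$
B_n^*(P_F)\le c+\frac{3-4c+(1-c)S_\kappa}{n}.
$$

Here $\eta_1=1$, and $\eta_k\le0.56/(k-0.52)$ for $k\ge2$. By convexity,

$$
S_\kappa\le1+\int_{3/2}^{n-1/2}\frac{0.56\,dt}{t-0.52}\le1.02+0.56\log n .
$$

Therefore $3-4c+(1-c)S_\kappa\le2.18+0.36\log n\le c\,(6+\log n)$. This proves Part 1.

For the corollary, let $D_n=n(1-\bar B_n)=(1-c)n-c(6+\log n)$. The error is below $\sigma_y^2/n$ whenever $\rho^2D_n>1$. We have $D_7>1.501>7/2-2$, and $D_n-n/2$ is increasing for $n\ge3$. Hence $D_n>n/2-2$ for all $n\ge7$. ∎

### A.5 Theorem 4.4, Part 2

We build a nearly efficient estimator for a bounded approximation to $Z$. We then mix in small amounts of Damped PPI++ to absorb the remainders.

Fix $\epsilon\in(0,1/4)$. By truncating and standardizing $Z$, choose a bounded $h=h(F)$ with $\mathbb Eh=0$, $\mathbb Eh^2=1$ and $\mathbb E(Z-h)^2\le\epsilon^2$. Put $g=h^2-1$ and

$$
\varphi_0=Z-h,\quad\varphi_1=h,\quad\varphi_2=g,\quad\varphi_3=gh,\qquad t_j=\mathrm{Cov}(\varphi_j,Y).
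$$

Thus $\beta=t_0+t_1$. Constants in $O(\cdot)$ below depend only on the bound on $h$.

Let $U$ denote the average over ordered tuples of distinct indices. For $n\ge3$, consider the weighting estimator

$$
\hat\theta_h=\bar y-\frac1{2n}U\big[g_i(y_i-y_j)\big]-U\big[h_ih_j(y_j-y_k)\big].
$$

Assume $\theta=0$. Its decomposition into a constant and degenerate kernels is

$$
\hat\theta_h=-\frac{t_2}{2n}+U\Big[y_i-t_1h_i-\frac{g_iy_i-t_2}{2n}\Big]+U\Big[\frac{g_iy_j}{2n}-h_i(h_jy_j-t_1)\Big]+U[h_ih_jy_k].
$$

By Lemma A.1, the four terms are orthogonal. Up to $O(\sigma_y^2/n^2)$, their respective contributions to $n\,\mathrm{MSE}$ are at most

$$
\frac{t_2^2}{4n},\qquad \sigma_y^2-t_1^2+\frac{t_1t_3-\mathbb E[gY^2]}n,\qquad\frac{\mathbb E[h^2Y^2]+t_2^2}{n},\qquad 0 .
$$

Since $h^2-g=1$,

$$
n\,\mathrm{MSE}(\hat\theta_h)\le\sigma_y^2\Big(1+\frac1n+O(n^{-2})\Big)-t_1^2+\frac2n\big(t_1^2+t_2^2+t_3^2\big). \tag{14}
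$$

For $j=0,\dots,3$, let $\hat\theta_j$ be Damped PPI++ with pseudo-label $\varphi_j(F)$. Proposition 4.2 gives

$$
n\,\mathrm{MSE}(\hat\theta_j)\le\sigma_y^2\Big(1+\frac{0.6}n\Big)-\frac{t_j^2}{5\,\mathrm{Var}(\varphi_j)}. \tag{15}
$$

If $\varphi_j$ is constant, then $t_j=0$. In that case take $\hat\theta_j=\bar y$ and omit the last term.

Now use the weighting estimator $(1-4\epsilon)\hat\theta_h+\epsilon\sum_{j=0}^3\hat\theta_j$. By convexity, it obeys the same combination of (14) and (15). Two things hold for all $n$ beyond a threshold depending only on $P_F$ and $\epsilon$:

- The negative terms in (15) for $j=1,2,3$ absorb the last term of (14).
- The coefficient of $\sigma_y^2$, namely $1+(1-1.6\epsilon)/n+O(n^{-2})$, is at most $n/(n-1)$.

Using $\mathrm{Var}(\varphi_0)\le\epsilon^2$ and then Cauchy–Schwarz, we get

$$
n\,\mathrm{MSE}\le\frac{n\sigma_y^2}{n-1}-(1-4\epsilon)t_1^2-\frac{t_0^2}{5\epsilon}\le\frac{n\sigma_y^2}{n-1}-\frac{\beta^2}{(1-4\epsilon)^{-1}+5\epsilon}
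$$

throughout $\mathcal P(P_F)$. Hence

$$
\limsup_{n\to\infty}B_n^*(P_F)\le1-\frac1{(1-4\epsilon)^{-1}+5\epsilon}.
$$

Let $\epsilon\to0$. ∎

### A.6 Proofs for Section 4.3

When $F\sim\mathrm{Bernoulli}(p)$, write $K=\sum_if_i$ and $\pi_0=\Pr(K=0)=(1-p)^n$. Under any prior, the average error of any estimator is at least the expected posterior variance of $\theta$.

**Proof of Theorem 4.6.** Let $p=1/n$ and $Y=\alpha+\gamma F+\tau\xi$, where $\xi$ is an independent standard normal and $\tau^2=\sigma_y^2(1-\rho^2)$. Draw $\alpha\sim N(0,L)$. Independently, draw $\gamma$ uniformly from $\{-\gamma_0,\gamma_0\}$, where $\gamma_0^2\,p(1-p)=\rho^2\sigma_y^2$. Every resulting law has the prescribed $\sigma_y^2$ and $\rho^2$, and $\theta=\alpha+p\gamma$.

Given the data and $\gamma$, the variance of $\theta$ is $\tau^2/(n+\tau^2/L)$. On $\{K=0\}$, the posterior of $\gamma$ equals its prior and is independent of $\alpha$. By the law of total variance, the Bayes risk is at least

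$$
\frac{\tau^2}{n+\tau^2/L}+\pi_0\,p^2\gamma_0^2 .
$$

The second term equals $(1-1/n)^{n-1}\rho^2\sigma_y^2/n$. Let $L\to\infty$, and note that $(1-1/n)^{n-1}\ge1/e$. ∎

**Proof of Theorem 4.7.** For attainability, take $\kappa=n^{-1/2}$ in Corollary A.4. We have $\eta_k\le1/(\kappa k)$ for every $k$. This is immediate if $\kappa k<1$, and otherwise it follows from $\kappa k-c\ge(1-c)\kappa k$. Thus $S_\kappa\le\sqrt n\,(1+\log n)$, which gives the stated $A_n$ and $B_n$.

For the converse, let $p=1/n$ and fix $r>0$. Given $F=0$, let $Y\sim N(\alpha,1)$. Given $F=1$, let $Y=\alpha+\gamma$ exactly. Draw $\alpha\sim N(0,L)$ and $\gamma\sim N(0,r)$ independently. Then

$$
\theta=\alpha+p\gamma,\qquad\tau^2=1-p,\qquad\beta^2=\gamma^2p(1-p).
$$

Let $L\to\infty$. On $\{K=0\}$, the posterior variance of $\theta$ tends to $1/n+p^2r$. On $\{K\ge1\}$, the value $\alpha+\gamma$ is known, and the posterior variance tends to $(1-p)^2/(n-K+1/r)$.

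Use $1/(n-u)\ge(1+u/n)/n$ for $u<n$, together with $\mathbb EK=1$. The limiting Bayes risk $\mathcal R$ satisfies

$$
\begin{aligned}
n\mathcal R&\ge\pi_0\Big(1+\frac rn\Big)+\Big(1-\frac1n\Big)^2\Big[1-\pi_0+\frac{1-(1-\pi_0)/r}{n}\Big]\\
&=1+\frac{\pi_0r+2\pi_0-1-(1-\pi_0)/r}{n}+O(n^{-2}).
\end{aligned}
$$

Averaging the guarantee over the prior gives $n\mathcal R\le(1-1/n)(A_n+B_nr/n)$. Combining the two bounds,

$$
n(A_n-1)\ge2\pi_0+(\pi_0-B_n)\,r-\frac{1-\pi_0}{r}-O(1/n).
$$

Since $\pi_0\to1/e$ and $\limsup B_n\le1/e$, we obtain $\liminf n(A_n-1)\ge2/e-1/r$. Let $r\to\infty$. ∎

**Proof of Proposition 4.8.** Take $Y=\gamma F$, so that $\tau=0$, $\theta=\gamma p$ and $\beta^2=\gamma^2p(1-p)$. The number $u=\mathbb E[\hat\theta\mid K=0]$ does not depend on $\gamma$. Unbiasedness forces

$$
\mathbb E[\hat\theta\mid K\ge1]-\theta=\frac{\pi_0}{1-\pi_0}(\theta-u).
$$

The variance of $\hat\theta$ is at least that of its conditional mean given $\mathbf 1\{K=0\}$, so

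$$
\mathrm{MSE}\ge\frac{\pi_0}{1-\pi_0}(\gamma p-u)^2 .
$$

Divide by $\beta^2/n$ and let $\gamma\to\infty$. ∎
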